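# Competitive Active Learning with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In active learning with expert advice, a forecaster sees a label only if it asks for it. Zhao, Hoi and Zhuang bounded the regret of two such forecasters, but left open whether the labels they request are needed. We give an online forecaster that competes, on every advice matrix and against adversarial labels, with the best forecaster that knows this matrix in advance. Let there be $N$ experts and $T$ rounds. For any target $R\ge(1+\varepsilon)\sqrt{(T/2)\ln N}$, its expected regret is at most $R$. Its expected number of labels is $O(\varepsilon^{-1}\ln N\ln(NT))\,(Q^*+N)$, where $Q^*$ is the fewest labels with which the expected positive part of the regret can be kept below $R$ on the matrix at hand. The logarithmic factor is optimal for large $T$, and a polynomial additive term in $N$ is unavoidable. When each label has a fixed price, we show that the optimal competitive ratio for the total cost is $\Theta(\ln N/\ln\ln N)$.

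## 1 Introduction

Prediction with expert advice goes back to Littlestone and Warmuth [14] and Vovk [17]. In each of $T$ rounds, a forecaster combines the predictions of $N$ experts and is then shown the label. Exponential weighting keeps its loss within $\sqrt{(T/2)\ln N}$ of the best expert's, and this is asymptotically optimal [4].

When labels are expensive, one wants a similar guarantee from fewer of them. Cesa-Bianchi, Lugosi and Stoltz [5] showed that uniform sampling of $Q$ labels gives regret of order $T\sqrt{(\ln N)/Q}$, which is optimal on the worst advice. Zhao, Hoi and Zhuang [18] skip the rounds in which the experts nearly agree; see also [10]. Karimi et al. [11] and Castro, Hellström and van Erven [3] sample according to weighted disagreement, and the latter retain the full-information regret bound exactly. Their label bounds are useful when the best expert has small loss or a stochastic gap. Kumar, Abernethy and Saligrama [13] use a combinatorial condition on the advice and a phase of look-ahead. None of these results compares the number of labels with the number that the given advice requires. Such comparisons are known for stochastic labels, in pools [12, 15] and in i.i.d. streams [2].

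We obtain such a comparison when both advice and labels are arbitrary; to our knowledge it is the first. Our *Balanced Active Forecaster* keeps an account, for each expert, of the regret that skipped labels may have caused. It raises its query probability only enough to keep all the accounts small. Its regret bound has the form and the constants of the bound in [18]. Its label bound is competitive with every forecaster, including those that know the advice in advance and adapt their queries to the labels, and we prove matching lower bounds on the competitive factors.

Section 2 fixes the setting and the benchmark. Section 3 constructs and analyzes the forecaster. Section 4 compares it with earlier rules and proves the lower bounds, and Section 5 concludes.

## 2 Problem Setting and Background

Let $N\ge2$. An advice matrix $F=(f_{i,t})\in[0,1]^{N\times T}$ and labels $y\in\{0,1\}^T$ are fixed before play. In round $t$, a possibly randomized forecaster sees $f_{1,t},\dots,f_{N,t}$, predicts $p_t\in[0,1]$, and chooses $z_t\in\{0,1\}$. It sees $y_t$ only if $z_t=1$. The number of labels is $Q=\sum_t z_t$, and the loss is $|p_t-y_t|$. With $\sigma_t=2y_t-1$, the regret is

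$$R_T=\max_i R_{i,T},\qquad R_{i,T}=\sum_{t=1}^T\sigma_t(f_{i,t}-p_t).$$

The Active Exponentially Weighted Average Forecaster (AEWAF) of [18] queries exactly the rounds with $\max_{i,j}|f_{i,t}-f_{j,t}|>\delta$. Let $Q_\delta$ be their number. The following is the result we improve. It is also stated in [18] for a greedy variant, and our proofs do not use it.

**Theorem 1** ([18, Theorem 4])**.** *For all $\eta,\delta>0$, AEWAF with learning rate $\eta$ satisfies*

$$R_T\le\frac{\ln N}{\eta}+\frac{\eta T}{8}+\delta(T-Q_\delta).$$

A single dissenting expert in each round makes $Q_\delta=T$, even if no label is needed. We therefore introduce a benchmark that depends on $F$. Call a forecaster *online* if it follows the protocol above, and *informed* if it is also given all of $F$ at the start. Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. A pair $(R,B)$ with $R>0$ is *attainable on $F$* if some informed forecaster satisfies

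$$\mathbb E R_T^+\le R\quad\text{and}\quad \mathbb EQ\le B\qquad\text{for all }y.$$

Let $Q^*(F,R)$ be the infimum of such $B$, with $\inf\emptyset=\infty$. For a price $\lambda>0$ per label, let

$$V^*(F,\lambda)=\inf_{\text{informed}}\ \max_y\ \mathbb E\,[R_T^++\lambda Q].$$

The positive part prevents a forecaster from offsetting typical losses by rare large gains. We bound the positive part for our own forecaster as well.

We use three standard facts.

- Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- For independent uniform signs, $\mathbb E|\sum_t\sigma_ta_t|\ge\|a\|_2/\sqrt2$ [16].
- Call the random seed together with the requested labels the *transcript*. For product laws $P,P'$ on the labels, the chain rule gives the divergence between the two transcript laws as $\sum_tP(z_t=1)\,\mathrm{KL}(P_t\|P'_t)$.

## 3 Competitive Active Learning with Expert Advice

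We first bound the regret for arbitrary query probabilities and then show how to choose them online. We next show that every successful informed forecaster yields good query probabilities to compare with.

A *design* is a vector $\mathbf q\in[0,1]^T$, and its size is $|\mathbf q|=\sum_tq_t$. Fix $\eta>0$ and put $v_{i,t}=|f_{i,t}-f_{1,t}|$. Define the *skipping cost*

$$s(v,q)=(1-q)\min\Big\{v,\frac{\eta v^2}{2q}\Big\},\qquad S(\mathbf q)=\max_i\sum_t s(v_{i,t},q_t),$$

with $s(v,0)=v$. The function $s(v,\cdot)$ is continuous and nonincreasing on $[0,1]$, and it vanishes at $1$.

*Prediction rule.* Let $m_t\in[0,1]$ be reference values, and start from weights $w_{i,0}=1$. In round $t$ set

$$c_t=(1-q_t)f_{1,t}+q_tm_t,\qquad u_{i,t}=f_{i,t}-c_t.$$

Let $x_{i,t}$ be $\eta u_{i,t}/q_t$ clipped to $[-1,1]$, or $\operatorname{sign}(u_{i,t})$ if $q_t=0$. Draw $z_t\sim\mathrm{Bernoulli}(q_t)$ independently, and use

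$$p_t=c_t+\frac{q_t}{\eta}\cdot\frac{\sum_iw_{i,t-1}\tanh x_{i,t}}{\sum_iw_{i,t-1}},\qquad w_{i,t}=w_{i,t-1}(1+z_t\sigma_t\tanh x_{i,t}).\tag{1}$$

Since $(q_t/\eta)\tanh x_{i,t}$ lies between $0$ and $u_{i,t}$, we have $p_t\in[0,1]$. The rule builds on the product update of [6], the importance weighting of [5], and the comparison with a fixed benchmark in [8].

**Theorem 2.** *Let $\mathbf q$ and $(m_t)$ depend only on $F$, and put*

$$U=\frac{\ln N}{\eta}+\frac\eta2\max_i\sum_{t:q_t>0}(f_{i,t}-m_t)^2+S(\mathbf q).$$

*For every $y$, rule (1) satisfies $\mathbb ER_T\le U$ and $\mathbb ER_T^+\le5U$. Moreover, $\Pr(R_T>5U+2a/\eta)\le2e^{-a}$ for all $a>0$.*

*Proof.* Let $h(u,q)=\max_{|x|\le1}\{xu-qx^2/(2\eta)\}$. This function is convex in $u$ and at most $\min\{|u|,\eta u^2/(2q)\}$. Since $u_{i,t}=(1-q_t)(f_{i,t}-f_{1,t})+q_t(f_{i,t}-m_t)$, convexity gives

$$h(u_{i,t},q_t)\le s(v_{i,t},q_t)+\mathbf 1\{q_t>0\}\,\frac\eta2(f_{i,t}-m_t)^2.$$

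Hence $H:=\max_i\sum_th(u_{i,t},q_t)\le U-(\ln N)/\eta$.

With $W_t=\sum_iw_{i,t}$, define

$$X_{i,t}=\eta\sigma_tu_{i,t}-\ln\frac{w_{i,t}}{w_{i,t-1}},\qquad Y_t=\ln\frac{W_t}{W_{t-1}}-\eta\sigma_t(p_t-c_t).$$

Telescoping and $w_{i,T}\le W_T$ give

$$\eta R_{i,T}\le\ln N+\sum_tX_{i,t}+\sum_tY_t.\tag{2}$$

Condition on the past and drop the indices. By (1), $W_t/W_{t-1}$ has mean $1+\eta\sigma(p-c)$. Thus $\mathbb Ee^{Y}\le1$, and so $\mathbb EY\le0$.

Put $r=|u-qx/\eta|$ and $\tau=\sigma x\in[-1,1]$. Then $\eta\sigma u\le\eta r+q\tau$. Checking the clipped and unclipped cases shows that $\eta h(u,q)=\eta r+q\tau^2/2$. Since $1+\tanh\tau=e^\tau/\cosh\tau$,

$$\mathbb EX\le\eta r+q\ln\cosh\tau\le\eta h(u,q),$$

$$\mathbb Ee^{X}\le e^{\eta r+q\tau}\Big(1+q\,\frac{e^{-2\tau}-1}{2}\Big)\le\exp\Big(\eta r+q\,\frac{e^{-2\tau}-1+2\tau}{2}\Big)\le e^{5\eta h(u,q)}.$$

The last step uses $e^{-2\tau}-1+2\tau\le(e^2-3)\tau^2\le5\tau^2$ on $[-1,1]$.

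The best expert is determined by $(F,y)$, so taking expectations in (2) proves $\mathbb ER_T\le U$. The conditional bounds also show that

$$\Gamma=e^{\sum_tY_t}\quad\text{and}\quad\Gamma'=\frac1N\sum_ie^{\sum_tX_{i,t}-5\eta H}$$

have mean at most $1$. By (2), $\eta R_T\le2\ln N+5\eta H+\ln\Gamma+\ln\Gamma'$. Markov's inequality gives the tail bound. The bound on $\mathbb ER_T^+$ follows from $(\ln a)^+\le a/e$ and $2/e\le3\ln N$. □

With $m_t=1/2$ and the queries of AEWAF, rule (1) is deterministic and $U\le(\ln N)/\eta+\eta Q_\delta/8+\delta(T-Q_\delta)$. So Theorem 2 contains the guarantee of Theorem 1.

*Balance condition.* Fix $\alpha,b>0$. Let $G_{i,t}=\sum_{j\le t}s(v_{i,j},q_j)$ be the account of expert $i$, and let $\Phi_t=\frac1N\sum_ie^{\alpha G_{i,t}}$. We choose $q_t$ as the solution of

$$q=\frac bN\sum_{i=1}^Ne^{\alpha G_{i,t-1}}\big(e^{\alpha s(v_{i,t},q)}-1\big).\tag{3}$$

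The right side is continuous, nonnegative, nonincreasing, and zero at $q=1$. Hence there is a unique solution in $[0,1]$, and it depends only on the advice seen so far. Exponential potentials of this kind come from online load balancing [1]; competitive online experimental design with other objectives is studied in [7].

**Theorem 3.** *The design $\mathbf q$ defined by (3) satisfies $|\mathbf q|=b(\Phi_T-1)$ and $S(\mathbf q)\le\alpha^{-1}\ln(N\Phi_T)$. For every design $\mathbf q^\circ$,*

$$\Phi_T\le e^{\alpha S(\mathbf q^\circ)}\big(1+|\mathbf q^\circ|/b\big).$$

*Proof.* Equation (3) says that $q_t=b(\Phi_t-\Phi_{t-1})$, which gives the first claim. The second follows from $e^{\alpha G_{i,T}}\le N\Phi_T$.

Let $I=\{t:q_t<q_t^\circ\}$. Let $G'_{i,t}\le G_{i,t}$ be the part of the account incurred in rounds of $I$, and put $\Psi_t=\frac1N\sum_ie^{\alpha G'_{i,t}}$. Outside $I$, the quantity $\Psi_t$ does not change. For $t\in I$,

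$$\Psi_t-\Psi_{t-1}\le\Phi_t-\Phi_{t-1}=q_t/b\le q_t^\circ/b.$$

Thus $\Psi_T\le1+|\mathbf q^\circ|/b$. For $t\notin I$, monotonicity gives $s(v_{i,t},q_t)\le s(v_{i,t},q_t^\circ)$. Hence $G_{i,T}\le G'_{i,T}+S(\mathbf q^\circ)$ for every $i$, and $\Phi_T\le e^{\alpha S(\mathbf q^\circ)}\Psi_T$. □

*From forecasters to designs.* An informed forecaster may use its labels in any way. The next theorem extracts a design from it by a change of measure, a method used for stochastic identification problems in [2].

**Theorem 4.** *Let $(R,B)$ be attainable on $F$. Then the following hold for every $\eta>0$.*

*(i) For every $i$, $\sum_tv_{i,t}^2\le8R^2$.*

*(ii) Some design has $S(\mathbf q^\circ)\le20R$ and $|\mathbf q^\circ|\le20\eta RB$.*

*(iii) For every $\kappa>0$, some design has $S(\mathbf q^\circ)\le400\eta R^2/\kappa$ and $|\mathbf q^\circ|\le\kappa(B+N/2)$.*

*Proof.* Fix a forecaster attaining $(R,B)$. Let $P_\theta$ be the law under which the $\sigma_t$ are independent with means $\theta_t$. Put $q_t^*=P_0(z_t=1)$, so that $\sum_tq_t^*\le B$. Fix $i$ and write $v_t=v_{i,t}$.

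Under $P_0$, both $R_{i,T}$ and $R_{1,T}$ have mean zero. Therefore

$$R\ge\mathbb E_0\max(R_{i,T},R_{1,T})=\tfrac12\mathbb E_0\Big|\sum_t\sigma_t(f_{i,t}-f_{1,t})\Big|\ge\frac{\|v\|_2}{2\sqrt2},$$

which is (i).

Now let $\theta_t$ have the sign of $f_{i,t}-f_{1,t}$. We claim that

$$\max_t|\theta_t|\le\tfrac12\ \text{ and }\ \sum_tq_t^*\theta_t^2\le\tfrac18\quad\Longrightarrow\quad\mu:=\sum_t|\theta_t|v_t\le9R.\tag{4}$$

The divergence of the transcript law under $P_0$ from that under $P_{\pm\theta}$ is

$$-\tfrac12\sum_tq_t^*\ln(1-\theta_t^2)\le\tfrac23\sum_tq_t^*\theta_t^2\le\tfrac1{12}.$$

Their total variation distance is therefore less than $2/9$.

The transcript determines all $p_t$ and $z_t$. For a fixed seed, a value of the transcript constrains only the requested labels. So for any mean vector $\vartheta$, the conditional mean of $R_{j,T}$ under $P_\vartheta$ given the transcript is

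$$A_j^{\vartheta}=\sum_t\big(z_t\sigma_t+(1-z_t)\vartheta_t\big)(f_{j,t}-p_t).$$

By Jensen's inequality, $\mathbb E_\vartheta(A_j^\vartheta)^+\le R$. Since $\mathbb E_0A_j^0=0$, also $\mathbb E_0(A_j^0)^-\le R$. On every transcript,

$$\mu=A_i^\theta+A_1^{-\theta}-A_i^0-A_1^0+\sum_tz_t|\theta_t|v_t.$$

It follows that

$$\mu\le\min\{\mu,(A_i^\theta)^+\}+\min\{\mu,(A_1^{-\theta})^+\}+(A_i^0)^-+(A_1^0)^-+\sum_tz_t|\theta_t|v_t.$$

Take expectations under $P_0$. Each minimum lies in $[0,\mu]$, so it contributes at most $R+2\mu/9$. The next two terms contribute at most $R$ each. The last contributes at most $(\sum_tq_t^*\theta_t^2)^{1/2}\|v\|_2\le R$. Thus $\mu\le5R+4\mu/9$, which proves (4).

Let $\rho=40R$ and $a_{i,t}=\min\{1,v_{i,t}/(\rho q_t^*)\}$, where $0/0=0$ and $v/0=\infty$ for $v>0$. We show that

$$H_i:=\sum_ta_{i,t}v_{i,t}\le\rho/2.\tag{5}$$

Suppose not, and take $|\theta_t|=\rho a_{i,t}/(4H_i)\le1/2$. Since $q_t^*a_{i,t}^2\le a_{i,t}v_{i,t}/\rho$, we get $\sum_tq_t^*\theta_t^2\le\rho/(16H_i)<1/8$. But $\mu=\rho/4=10R$, contradicting (4).

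For (ii), take $q_t^\circ=\min\{1,\eta\rho q_t^*/2\}$. Then $s(v_{i,t},q_t^\circ)\le a_{i,t}v_{i,t}$, and (5) applies.

For (iii), put $r_t=\max\{q_t^*,\max_iv_{i,t}/\rho\}$ and $q_t^\circ=\min\{1,\kappa r_t\}$. Then $s(v_{i,t},q_t^\circ)\le\eta\rho\,a_{i,t}v_{i,t}/(2\kappa)$, so $S(\mathbf q^\circ)\le\eta\rho^2/(4\kappa)$. Whenever $v_{i,t}/\rho>q_t^*$, we have $a_{i,t}=1$. Hence $\sum_tr_t\le B+\sum_iH_i/\rho\le B+N/2$. □

Algorithm 1 combines the prediction rule with the balance condition. It stores $O(N)$ numbers and solves one monotone scalar equation per round.

---

**Algorithm 1** Balanced Active Forecaster (BAF)

**Input:** learning rate $\eta>0$ and tolerance $\Delta>0$.

**Initialize** $\Lambda=\ln(N(T+1))$, $\alpha=\Lambda/\Delta$, $b=1$, $w_{i,0}=1$, $G_{i,0}=0$.

**for** $t=1,\dots,T$ **do**

1. Receive the advice and solve (3) for $q_t$.
2. Predict $p_t$ by (1) with $m_t=1/2$.
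3. Request $y_t$ with probability $q_t$.
4. Update $w_{i,t}$ by (1), and set $G_{i,t}=G_{i,t-1}+s(v_{i,t},q_t)$.

**end for**

---

We can now state the main theorem.

**Theorem 5.** *For all $\eta,\Delta>0$ and all $F$ and $y$, BAF satisfies*

$$\mathbb ER_T\le\frac{\ln N}{\eta}+\frac{\eta T}{8}+\Delta,$$

*and $\mathbb ER_T^+$ is at most five times this bound. Simultaneously, for every pair $(R,B)$ attainable on $F$,*

$$\mathbb EQ\le\min\Big\{e\big(1+400\,\alpha\eta R^2(B+N/2)\big),\ \ e^{20\alpha R}(1+20\eta RB)\Big\}.$$

*Proof.* Theorem 3 with $\mathbf q^\circ\equiv1$ gives $\Phi_T\le T+1$, so $S(\mathbf q)\le\Delta$. Since $(f_{i,t}-1/2)^2\le1/4$, Theorem 2 gives the regret bounds. Theorem 3 also gives

$$\mathbb EQ=|\mathbf q|\le e^{\alpha S(\mathbf q^\circ)}(1+|\mathbf q^\circ|)\qquad\text{for every design }\mathbf q^\circ.\tag{6}$$

Insert the design of Theorem 4(iii) with $\kappa=400\alpha\eta R^2$, and then the design of Theorem 4(ii). □

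*Remark.* BAF can also be capped by any design $\bar{\mathbf q}$ computed online from the advice. In (3) and in the accounts, replace $s(v_{i,t},q)$ by $(s(v_{i,t},q)-s(v_{i,t},\bar q_t))^+$. These costs are smaller than before, and they are still continuous, nonincreasing and zero at $1$. The proof of Theorem 3 therefore applies, and the label bounds persist. In addition, $q_t\le\bar q_t$ and $S(\mathbf q)\le S(\bar{\mathbf q})+\Delta$. Capped by AEWAF, the forecaster requests a subset of AEWAF's labels and has

$$\mathbb ER_T\le\frac{\ln N}\eta+\frac{\eta Q_\delta}8+\delta(T-Q_\delta)+\Delta.$$

Tuning Algorithm 1 to a target regret gives the following.

**Corollary 6.** *Let $0<\varepsilon\le1$ and $R\ge(1+\varepsilon)\sqrt{(T/2)\ln N}$. Put $R'=R/(1+\varepsilon)$, $\eta=2(\ln N)/R'$ and $\Delta=\varepsilon R'$. For all $F$ and $y$, BAF has $\mathbb ER_T\le R$ and $\mathbb ER_T^+\le5R$. For a universal constant $C$, it also satisfies both*

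$$\mathbb EQ\le\frac C\varepsilon\,\ln N\,\ln(NT)\,\big(Q^*(F,5R)+N\big),\tag{7}$$

$$\mathbb EQ\le e+2e\,Q^*\Big(F,\frac{\varepsilon R}{40\Lambda}\Big).\tag{8}$$

*Proof.* We have $(\ln N)/\eta=R'/2$ and $\eta T/8\le R'/2$, which gives the regret bounds. For (7), apply the first label bound to attainable pairs $(5R,B)$, using $\alpha\eta R^2\le8\Lambda(\ln N)/\varepsilon$. For (8), apply the second with $\tilde R=\varepsilon R/(40\Lambda)\le\Delta/(20\Lambda)$. Then $20\alpha\tilde R\le1$ and $20\eta\tilde R\le2$. □

Since $Q^*(F,5R)\le Q^*(F,R)$, bound (7) holds in particular against informed forecasters with the same target. Bound (8) uses only a constant factor more labels than an informed forecaster with a logarithmically smaller target.

*Priced labels.* If labels have a price, no target is needed. Both the additive term and the dependence on $T$ then disappear.

**Theorem 7.** *For $N\ge3$ and $\lambda>0$, there is an online forecaster, given only $N$ and $\lambda$, such that for all $F$ and $y$*

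$$\mathbb E[R_T^++\lambda Q]\le C\,\frac{\ln N}{\ln\ln N}\,V^*(F,\lambda),$$

*where $C$ is a universal constant.*

*Proof.* Write $L=\ln N$ and $V^*=V^*(F,\lambda)$. Follow the experts without querying until the first round $t$ in which they disagree, and set $V=\max_iv_{i,t}/3$. By Theorem 4(i), $V\le V^*$.

From then on, play in phases. A phase with guess $V$ runs (1) and (3) from fresh weights and accounts, with

$$m_t=f_{1,t},\qquad\eta=\frac{L^{1/4}}V,\qquad\alpha=\frac{\ln L}{40V},\qquad b=\frac{20\eta V^2}\lambda.$$

Before playing a round, compute $q_t$ and test whether the phase, with this round included, satisfies

$$\Phi\le2\sqrt L\qquad\text{and}\qquad\max_i\sum_{t\in\text{phase}}v_{i,t}^2\le8V^2.$$

If it does not, double $V$ and start a new phase at the same round. The phases depend only on $F$.

If $V>V^*$, then $(V,V/\lambda)$ is attainable, so the second test passes by Theorem 4(i). Restrict the design of Theorem 4(ii) to the phase. Theorem 3 gives $\Phi\le2e^{20\alpha V}=2\sqrt L$, so the first test passes too. Hence every guess is at most $2V^*$, and the guesses sum to at most $4V^*$.

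On the rounds played in one phase, the tests and Theorem 3 give

$$U\le L^{3/4}V+4L^{1/4}V+\frac{40V\big(L+\ln(2\sqrt L)\big)}{\ln L},\qquad\lambda\,\mathbb EQ\le2\lambda b\sqrt L=40L^{3/4}V.$$

By Theorem 2, the phase has expected cost $O(VL/\ln L)$. Finally, $R_T^+$ is at most the sum of the positive parts of the regrets of the phases. □

## 4 Comparisons and Lower Bounds

We first compare BAF with earlier query rules on an explicit matrix. We then show that no online forecaster improves the order of the factors in (7) and in Theorem 7. In the constructions, experts are duplicated when fewer than $N$ are described.

### 4.1 Comparison with Earlier Forecasters

Let $N=T$ be large and even, and let $D=\lfloor T^{2/3}\rfloor$. In the first $D$ rounds, a fixed half of the experts, including expert 1, predict $0$ and the others predict $1$. In each round $t>D$, expert $t$ predicts $1$ and all others predict $0$. Take $R=\sqrt{2T\ln N}$ and $\varepsilon=1$.

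The design equal to $\alpha\eta D$ on the first $D$ rounds and $0$ afterwards has $S\le1/(2\alpha)+1$. Since $\alpha\eta=O((\ln T)/T)$, inequality (6) shows that BAF requests $O(T^{1/3}\ln T)$ labels in expectation, for every $y$.

AEWAF with any $\delta<1$ requests all $T$ labels. The guarantee of [5] needs $\Omega(T)$ labels to reach regret $R$. The rule of [11] and the rule whose label complexity is analyzed in [3], at their standard learning rates, query each round with probability $\Omega(\sqrt{(\ln N)/T})$. They therefore request $\Omega(\sqrt{T\ln T})$ labels in expectation.

### 4.2 Lower Bound for a Fixed Regret Target

**Theorem 8.** *There are universal constants $c,T_0>0$ with the following property. Let $T\ge\max(N^8,T_0)$, $\sqrt T/2\le R\le T^{3/4}$ and $\beta\ge1$. Suppose that an online forecaster satisfies*

$$\mathbb ER_T\le R\quad\text{and}\quad\mathbb EQ\le\beta\,(Q^*(F,R)+N)\qquad\text{for all }F,y.$$

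*Then $\beta\ge c\ln N\ln T$.*

*Proof.* Put $K=\lfloor\log_2N\rfloor$ and $J=\lfloor(\log_2T)/(8K)\rfloor\ge1$. The game begins with $KJ$ consecutive stages, where stage $j$ has $n_j=2^{j-1}\lceil R\sqrt N\rceil$ rounds. Their total length is at most $2RT^{3/16}\le RT^{1/4}\le T$. Group them into $K$ levels of $J$ consecutive stages.

The experts are indexed by $a\in\{0,1\}^K$, and expert $a$ predicts $a_k$ throughout level $k$. Let $F^{(j)}$ be the matrix that follows this description through stage $j$ and is zero afterwards.

We first bound $Q^*(F^{(j)},R)$. An informed forecaster predicts $0$ after stage $j$. Up to then, it runs a separate copy of (1) on each level, with the two constant experts, $m_t=1/2$, and

$$q=1600\,n_j/R^2\le3200\,T^{-1/4}\le1.$$

On a level with $\ell$ such rounds, the choice $\eta=\sqrt{q/\ell}$ gives $U\le1/\eta+\eta\ell/q=2\sqrt{\ell/q}$. By Theorem 2 and subadditivity of the square root,

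$$\mathbb ER_T^+\le10\sum_{j'\le j}\sqrt{n_{j'}/q}\le40\sqrt{n_j/q}=R.$$

This forecaster uses at most $2n_jq$ labels in expectation. Since $N\le n_j^2/R^2$, we obtain $Q^*(F^{(j)},R)+N\le3201\,n_j^2/R^2$.

Now run the online forecaster on $F^{(KJ)}$. Through stage $j$ it behaves as it does on $F^{(j)}$. So for every $y$, its number $Q_j$ of queries in stage $j$ satisfies

$$\mathbb EQ_j\le3201\,\beta\,n_j^2/R^2.$$

Let $\gamma=1/(200\sqrt{\beta J})$ and $\theta_j=\gamma R/n_j\le1/2$. Draw $a$ uniformly. Given $a$, draw independent labels with $\mathbb E\sigma_t=(2a_k-1)\theta_j$ in stage $j$ of level $k$, and with mean zero after the last stage.

Fix all coordinates of $a$ except $a_k$. The divergence between the transcript laws for $a_k=1$ and $a_k=0$ is

$$\sum_{j\in\text{level }k}\mathbb E[Q_j\mid a_k=1]\;\theta_j\ln\frac{1+\theta_j}{1-\theta_j}\le3\cdot3201\,\beta J\gamma^2<\frac12,$$

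where we used $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$ on $[0,1/2]$. Their total variation distance is thus at most $1/2$. A round $t$ in stage $j$ of level $k$ therefore contributes

$$\frac{\theta_j}2\big(1-\mathbb E[p_t\mid a_k=1]+\mathbb E[p_t\mid a_k=0]\big)\ge\frac{\theta_j}4$$

to the expected regret against expert $a$. Rounds after the last stage contribute zero. Summing gives $R\ge KJ\gamma R/4$, that is, $\beta\ge K\cdot KJ/640000$. Finally, $K\ge\frac12\log_2N$ and $KJ\ge\frac1{16}\log_2T$. □

For fixed $\varepsilon$, in the common range of Corollary 6 and Theorem 8, the optimal factor is therefore $\Theta(\ln N\ln T)$.

### 4.3 Lower Bounds for the Additive Term and for Priced Labels

The next construction uses a tree of experts that split over time, in the spirit of [9].

**Theorem 9.** *(i) For all large $N$ there are $T$ and $R\ge\sqrt{2T\ln N}$ with the following property. Every online forecaster with $\mathbb ER_T\le R$ on all inputs has $\mathbb EQ\ge N^{1/4}/5$ on some input with $Q^*(F,R)\le832$.*

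*(ii) For every $\lambda>0$ and all $N$ large enough in terms of $\lambda$, there is a $T$ with the following property. Every online forecaster has an input with $V^*(F,\lambda)>0$ and*

$$\mathbb E[R_T+\lambda Q]\ge\frac15\Big\lfloor\frac{\ln N}{4\ln\ln N}\Big\rfloor V^*(F,\lambda).$$

*Proof.* Take positive integers $K,M,n$ with $(2M)^K\le N$ and $n\ge13K^2$. There are $K$ stages, each made of $M$ blocks of $n$ rounds, so $T=KMn$.

The experts are the words $\xi=((g_k,o_k))_{k\le K}$ over the alphabet $\{1,\dots,M\}\times\{0,1\}$. The matrix is determined by a hidden word $\xi^*$. In stage $k$, expert $\xi$ predicts $o_k$ on block $g_k$, provided that its first $k-1$ letters agree with those of $\xi^*$. All other predictions are $1/2$. Call block $g_k^*$ of stage $k$ *marked*.

Consider an informed forecaster for the matrix of a given $\xi^*$. For $0\le k\le K$, let $\pi_k$ follow $\xi^*$ through stage $k$ and predict $1/2$ afterwards. We have $\xi^*=\pi_K$, and an expert whose first wrong letter is the $k$-th is at $\ell_1$ distance $n/2$ from $\pi_{k-1}$. Run (1) on $\pi_0,\dots,\pi_K$, with $\pi_0$ as first expert, $m_t=1/2$ and $\eta=10K/n$. Query with probability $q=13K^2/n$ on marked blocks and never elsewhere. Then

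$$U\le\frac K\eta+\frac{Kn\eta}{8q}\le\frac n5.$$

By Theorem 2,

$$(3n/2,\ 13K^3)\ \text{ is attainable on every matrix of the family.}\tag{9}$$

Now consider an online forecaster. Draw $\xi^*$ uniformly. Give the marked block of stage $k$ the constant label $o_k^*$, and give all other rounds independent fair labels. Unmarked rounds contribute zero to the expected regret against $\xi^*$.

The advice through stage $k$ does not depend on $(g_k^*,o_k^*)$. Condition on the seed, on the earlier stages, and on a table of fair labels for all of stage $k$, used outside the marked block. Suppose that the forecaster would query $x$ distinct blocks if this table were used everywhere. The real run agrees with that imagined run until it first queries the marked block.

With probability $1-x/M$, the marked block is not among these $x$ blocks. The predictions on it are then independent of $o_k^*$, so the expected regret there is $n/2$. Otherwise the regret on it is nonnegative. If the marked block is the $j$-th of the $x$ blocks, the real run makes at least $j$ queries. So the expected number of queries in the stage is at least

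$$\Big(1-\frac xM\Big)x+\frac1M\sum_{j=1}^xj\ge\frac x2.$$

Adding the regret and $n/M$ times the number of queries over all stages gives

$$\mathbb ER_T+\frac nM\,\mathbb EQ\ge\frac{Kn}2,\tag{10}$$

where the expectation includes the random input.

For (i), take $K=4$, $M=\lfloor N^{1/4}/2\rfloor$, $n=N$ and $R=3n/2$. Then $T\le2N^{5/4}$, so $R\ge\sqrt{2T\ln N}$ for large $N$. By (9), $Q^*(F,R)\le832$. By (10), some input has $\mathbb EQ\ge M/2\ge N^{1/4}/5$.

For (ii), take

$$K=\Big\lfloor\frac{\ln N}{4\ln\ln N}\Big\rfloor,\qquad n=\lceil13K^3\max(\lambda,1)\rceil,\qquad M=\lceil n/\lambda\rceil.$$

For large $N$ we have $2M\le(\ln N)^4$, so $(2M)^K\le N$. By (9), $V^*\le5n/2$, and $V^*>0$ by Theorem 4(i). Since $n/M\le\lambda$, inequality (10) gives an input with $\mathbb E[R_T+\lambda Q]\ge Kn/2\ge KV^*/5$. □

## 5 Conclusion

We strengthened the regret theorem of [18] to a guarantee that controls both the regret and the number of labels on every advice matrix, relative to the best forecaster for that matrix. For a fixed regret target and large $T$, the optimal label overhead is $\Theta(\ln N\ln T)$, up to an additive term in $N$. For a fixed label price, the optimal competitive ratio is $\Theta(\ln N/\ln\ln N)$.

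Several limitations remain. Our forecaster is randomized, whereas AEWAF is deterministic. We have not optimized the constants in the label bounds or run experiments. The best exponent of the additive term lies between $1/4$ and $1$, and we do not know its value. Finally, our benchmark takes the worst labels for each matrix, so it does not subsume the bounds of [3, 11, 13] for favorable labels. Combining the two kinds of adaptivity is a natural next problem.
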